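# Metric measure Laplacians determine every closed Riemannian manifold of dimension at least two under a generic density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the $\rho$-spectrum of a metric measure space determines the space. Let $(M,g)$ be any closed, connected, smooth Riemannian manifold of dimension at least two. We prove that, for a Baire-generic smooth probability density, the $\rho$-eigenvalues near $\rho=0$ determine the manifold, the metric and the density among all closed, connected, smooth manifolds with smooth positive probability densities. No genericity is required of $g$, and the density needs to be generic only on an arbitrarily small open set. The mean spectra of large subsamples then distinguish such a space from each fixed alternative in this class. In contrast, if the geodesic distance is replaced by its square root, every smooth density admits a non-isomorphic metric measure space with the same spectrum at all scales.

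## 1. Introduction

A signature of a complex object supports inference only insofar as different objects have different signatures. For a metric measure space (mm-space) $X=(X,d,\mu)$, Mordant and Munk [16] proposed to use the curves

$$
\lambda_j(X,\rho):=\inf_{\dim H=j+1}\ \sup_{u\in H\setminus\{0\}}\ \frac{\frac12\iint_{d(x,y)<\rho}(u(x)-u(y))^2\,d\mu(x)\,d\mu(y)}{\int u(x)^2\,\big(\rho^2\mu(B_\rho(x))\big)^{\alpha}\,d\mu(x)},\qquad j\ge0, \tag{1.1}
$$

where $H$ ranges over subspaces of $L^2(\mu)$. The choice $\alpha=1$ gives the $\rho$-Laplacian of Burago, Ivanov and Kurylev [7]. The choice $\alpha=0$ is the population version of the graph Laplacian that [16] computes on uniformly weighted subsamples. We fix $\alpha\in\{0,1\}$ and treat both cases.

Two spaces are *uniformly isospectral* if all these curves agree. Necessary conditions for finite spaces are given in [16], where the general problem is left open. For manifolds, the limit $\rho\to0$ returns a Laplace spectrum, which need not determine the shape [15, 18]. We show that a generic measure resolves the problem for every Riemannian shape.

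A *weighted manifold* is a triple $(M,g,w)$, where $(M,g)$ is a closed, connected, smooth Riemannian manifold and $w\in C^\infty(M)$. It is *normalised* if $\mu=e^w\mathrm{vol}_g$ has mass one. We then regard it as an mm-space with the geodesic distance.

**Theorem 1.1.** *Let $(M,g,w_*)$ be any weighted manifold of dimension $n\ge2$ and let $U\subset M$ be open and non-empty. Let $\mathcal W$ be the Fréchet space of smooth functions vanishing outside $U$. For $\varphi\in\mathcal W$, let $X_\varphi$ be $(M,g)$ with the probability density proportional to $e^{w_*+\varphi}$.*

*There is a residual set $\mathcal R\subset\mathcal W$ with the following property. If $\varphi\in\mathcal R$ and $Y$ is a normalised weighted manifold not isomorphic to $X_\varphi$, then for some $j\geq 1$, $p\ge0$ and $c\ne0$,*

$$
\lambda_j(X_\varphi,\rho)-\lambda_j(Y,\rho)\sim c\rho^p\qquad(\rho\to0).
$$

*In particular, every normalised weighted manifold uniformly isospectral to $X_\varphi$ is isomorphic to it.*

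The order of the quantifiers is the main point. The dimension, topology, metric and density of $Y$ may all be chosen after seeing $X_\varphi$, and none of them is assumed generic.

Previous work on the $\rho$-Laplacian concerns stability and convergence [6, 7, 8, 9, 13]. Generic uniqueness is known in some finite-dimensional families, such as hyperbolic surfaces for the Laplace spectrum [21] and polygons for distance distributions [17]; see also [14]. Recovering an arbitrary metric from eigenvalues *and eigenfunctions on an open set* is Gel'fand's interior problem, which is solved by boundary control [1, 11, 12]. Pointwise spectral data are also studied in [22]. Our data contain no eigenfunctions, and the task is to extract them.

The proof has three steps. First, the Taylor coefficients of high order of $\lambda_j(X,\cdot)$ are dominated by an average of squared directional derivatives of the $j$-th harmonic. Second, a generic density carries tiny bumps which make this average select any prescribed direction over $U$. An isospectral space must imitate that direction by a mixture of its own directions. Third, an almost sharp Cauchy–Schwarz inequality forces the mixture to be a point mass.

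The first step is akin to small-amplitude homogenisation [19]. Controlling Sobolev norms by heat coefficients is the method of the isospectral compactness theorems [5], and high-frequency perturbations were used in [3] to make heat coefficients large.

Section 2 collects what we need about classical Laplacians. Section 3 analyses the $\rho$-spectrum near zero. Section 4 proves the theorem and discusses its limits, and Section 5 treats mean spectra.

*Notation.* We write $\Delta=\nabla^*\nabla\ge0$, and $R$, $\mathrm{Ric}$, $S$ for the Riemann, Ricci and scalar curvatures. Unmarked integrals are with respect to volume. The unit ball of $\mathbb R^n$ has volume $\beta_n$, and $PM$ is the bundle of tangent lines. Primes refer to $Y$.

The class $\mathcal K_\Lambda$ consists of the $n$-dimensional weighted manifolds on which the diameter, the inverse injectivity radius, $|R|$, $|w|$, $|\nabla w|$ and $|\nabla^2w|$ are at most $\Lambda$. Sobolev constants are uniform on it. We set

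$$
\|X\|_k:=\|\nabla^{k-2}R\|_2+\|\nabla^kw\|_2 .
$$

We give $\nabla^iR$ the *weight* $i+2$ and $\nabla^iw$, $i\geq 1$, the weight $i$. A *monomial* is a contraction of a product of such factors. Its weight is the sum of their weights.

## 2. Classical weighted Laplacian

Let $X=(M,g,w)$ have dimension $n\ge 2$. The operator $L=\Delta_w:=\Delta-2\langle\nabla w,\nabla\cdot\rangle$ is self-adjoint on $L^2(\nu)$, where $\nu=e^{2w}\mathrm{vol}$. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\cdots$ and its orthonormal eigenfunctions, the harmonics, by $\phi_j$. Our central objects are the functions

$$
\Theta_j(v):=e^{2w}\,(v\phi_j)^2/|v|^2,\qquad v\in PM .
$$

They do not change when a constant is added to $w$.

### 2.1. Heat coefficients

Write $\operatorname{tr}e^{-tL}\sim(4\pi t)^{-n/2}\sum_k a_kt^k$. The operator $L$ is conjugate to $\Delta-E$ with $E=\Delta w-|\nabla w|^2$. By Branson, Gilkey and Ørsted [4], for $k\ge3$ there is $\gamma_k\neq0$ such that

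$$
\begin{aligned}
a_k=\gamma_k\int\Big\{&(k^2-k-1)|\nabla^{k-2}S|^2+2|\nabla^{k-2}\mathrm{Ric}|^2\\
&+4(2k+1)(k-1)\langle\nabla^{k-2}S,\nabla^{k-2}E\rangle+4(4k^2-1)|\nabla^{k-2}E|^2\Big\}+\text{cubic}.
\end{aligned}\tag{2.1}
$$

Here *cubic* means a universal combination of integrals of monomials of weight $2k$ with at least three factors. Put $Z:=S+4\Delta w$, $\mathcal F:=(R,Z)$ and

$$
Q_k(R,Z):=\Big(k^2-\frac14\Big)\Big(Z-\frac{S}{2k-1}\Big)^2+\frac{|R|^2}2-\frac{S^2}{4k-2},\qquad \mathcal E_k(X):=\int Q_k(\nabla^{k-2}\mathcal F).
$$

**Lemma 2.1.** *Let $k\ge n^2$. Then $Q_k\ge c_n(|R|^2+Z^2)$ with $c_n>0$, and $a_k-\gamma_k\mathcal E_k$ is cubic. On $\mathcal K_\Lambda$, cubic terms are $O((1+\|X\|_k)^{2-1/k})$. If $X,Y\in\mathcal K_\Lambda$ have the same eigenvalues, then, with $C=C(n,k,\Lambda)$,*

$$
\|Y\|_k\le C_nk\|X\|_k+C,\qquad|\mathcal E_k(X)-\mathcal E_k(Y)|\le C(1+\|X\|_k)^{2-1/k}. \tag{2.2}
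$$

*Proof.* Positivity follows from $S^2\le\frac12n(n-1)|R|^2$. Modulo cubic terms, integration by parts and the Bianchi identities give

$$
\|\nabla^{k-2}R\|_2^2=4\|\nabla^{k-2}\mathrm{Ric}\|_2^2-\|\nabla^{k-2}S\|_2^2,\qquad\|\nabla^kw\|_2^2=\|\nabla^{k-2}\Delta w\|_2^2 .
$$

Replacing $E$ by $(Z-S)/4$ in (2.1) therefore yields $\gamma_k\mathcal E_k$, modulo cubic terms.

In a cubic term, integrate by parts until all weights $s_i$ are at most $k$. Then $\sum(s_i-2)_+\le2k-5$. Apply Hölder's inequality and Hamilton's inequality [10, Section 12],

$$
\|\nabla^aT\|_{2b/a}\le C\|T\|_\infty^{1-a/b}\|\nabla^bT\|_2^{a/b},
$$

with $T\in\{R,\nabla^2w\}$ and $b=k-2$. This bounds the term by $C(1+\|X\|_k)^{2-1/(k-2)}$. Now (2.2) follows from $a_k=a_k'$ and Young's inequality. ∎

Next, deform $g^{-1}$ to $g^{-1}+s\kappa$, with $\kappa$ symmetric and $\nu$ fixed. Then $\dot w=\frac14\operatorname{tr}\kappa$, and the second-order part of $\dot S$ is $-\Delta\operatorname{tr}\kappa-\nabla_a\nabla_b\kappa^{ab}$. Let $\dot{\mathcal F}(\kappa)$ be the second-order part of the variation of $\mathcal F$. Its $Z$-component is

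$$
\dot Z(\kappa)=-\nabla_a\nabla_b\kappa^{ab}. \tag{2.3}
$$

Define the tensor $B_k$ by $\dot a_k=\int\langle B_k,\kappa\rangle$, and put $B_k(v)=B_k(v,v)/|v|^2$. The variation of the heat trace is $-t\sum_je^{-t\lambda_j}\int\kappa(d\phi_j,d\phi_j)\,d\nu$. Hence the standard uniform expansion of the tensor studied in [2] takes the form

$$
\sum_je^{-t\lambda_j}\Theta_j(v)\sim-(4\pi t)^{-n/2}\sum_{k\ge0}B_k(v)\,t^{k-1},\qquad B_0(v)=-\tfrac12 . \tag{2.4}
$$

For $k=2r+2\ge n^2$, Lemma 2.1 gives

$$
\int\langle B_k,\kappa\rangle=2\gamma_k\int Q_k\big(\Delta^r\mathcal F,\Delta^r\dot{\mathcal F}(\kappa)\big)+\int\langle B_k^{\rm nl},\kappa\rangle . \tag{2.5}
$$

Here $Q_k(\cdot,\cdot)$ is the polarisation of $Q_k$, and $B_k^{\rm nl}$ is a combination of monomials of weight $2k$ with at least two factors.

### 2.2. Reconstruction from the harmonics

We use the following solution of Gel'fand's interior problem.

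**Theorem 2.2** ([12]; see [11, Corollary 2] for constant weights). *Let $X,Y$ be weighted manifolds of dimension $n\ge2$ with $\nu,\nu'$ of mass one. Suppose that $\lambda_j=\lambda_j'$ and $\phi_j=\phi_j'\circ\psi$ for all $j$, where $\psi$ is an isometry between non-empty open subsets. Then some isometry $M\to M'$ maps $\nu$ to $\nu'$.*

The result in [12] concerns limits of manifolds with bounded curvature and diameter. Our $(M,g,\nu)$ is the limit of $(M\times S^1,\,g+\varepsilon^2e^{4w}d\theta^2)$ as $\varepsilon\to0$.

**Proposition 2.3.** *Let $X,Y$ have dimension $n\ge2$ and the same simple spectrum. Suppose that, for every line $v$ over a non-empty open set $U$, there is $v'\in PM'$ with $\Theta_j(v)=\Theta'_j(v')$ for all $j$. Then some isometry $M\to M'$ carries $w$ to $w'$ up to an additive constant.*

*Proof.* Scale $\nu,\nu'$ to mass one. On $\Sigma=\{v\in TM:|v|=e^w\}$ we have $\Theta_j(v)=(v\phi_j)^2$. The harmonics span a dense subspace of $C^\infty(M)$. By compactness, $v\mapsto(v\phi_j)_{j\le J}$ embeds $\Sigma$ for large $J$, and likewise for $\Sigma'$.

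*Signs.* For each $s\in\{\pm1\}^J$, consider the $v\in\Sigma|_U$ that have a partner $v'\in\Sigma'$, as in the hypothesis, with $v\phi_j=s_j\,v'\phi'_j$ for $j\le J$. These finitely many relatively closed sets cover $\Sigma|_U$. One of them therefore contains a non-empty connected open set $O$. By the embedding property, the partner $v'=\Psi(v)$ defines a local diffeomorphism on $O$.

For $j\ge1$, the function $v\mapsto v\phi_j$ vanishes nowhere to infinite order. Otherwise $d\phi_j$, and hence $\lambda_j\phi_j=L\phi_j$, would do so, contrary to strong unique continuation. The smooth functions $v\phi_j$ and $\Psi(v)\phi_j'$ have equal squares, so at each point their Taylor series agree up to exactly one sign. Each sign occurs on a closed set, so the sign is constant on $O$. After changing signs of the $\phi_j'$, we obtain

$$
vu=\Psi(v)(\mathcal Uu),\qquad v\in O,\ u\in C^\infty(M),
$$

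where $\mathcal U:C^\infty(M)\to C^\infty(M')$ is the isomorphism $\phi_j\mapsto\phi_j'$.

*Base points.* If $v_1,v_2\in O$ are close and lie in one fibre, then $v_1+v_2$ is a multiple of an element of $O$. The distribution $\Psi(v_1)+\Psi(v_2)$ is thus supported at one point. So $\Psi$ covers a diffeomorphism $\psi$ from a small ball $V$ onto its image, and it is linear on fibres. Identify $V$ with $\psi(V)$. Then $du=A^*d(\mathcal Uu)$ for a smooth field $A\neq 0$ of endomorphisms.

It follows that $A^*du'$ is closed for every $u'$. The second-order terms of this condition force $A=c\,\mathrm{Id}$. Since $n\ge2$, the first-order terms force $c$ to be constant. Thus $u-c\,\mathcal Uu$ is constant on $V$ for each $u$.

*Conclusion.* Since $\mathcal UL=L'\mathcal U$, the differential operator $L-L'$ maps every function to a constant on $V$. It therefore vanishes there. Hence $g=g'$ on $V$, and applying $L$ gives $\phi_j=c\phi_j'$ on $V$ for $j\ge1$.

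Also $|c|e^w=e^{w'}$, because $\Psi$ maps into $\Sigma'$. Parseval's identity for the bases $(e^w\phi_j)$ and $(e^{w'}\phi_j')$, applied to functions supported in $V$, shows that the terms $j=0$ agree as well. So $w=w'$ on $V$ and $c=\pm1$. After another change of signs, Theorem 2.2 applies. ∎

## 3. The $\rho$-Laplacian for a weighted manifold

### 3.1. Expansion of the Dirichlet form

Let $X=(M,g,w)$ be normalised and put $z=\rho^2$. We rescale the two forms in (1.1) to

$$
\mathcal D_\rho(u)=\frac{n+2}{\beta_n\rho^{n+2}}\iint_{d<\rho}(u(x)-u(y))^2d\mu\,d\mu,\qquad\mathcal N_\rho(u)=\int u^2\Big(\frac{\mu(B_\rho)}{\beta_n\rho^n}\Big)^\alpha d\mu .
$$

Their eigenvalues are $\hat\lambda_j(\rho)=2(n+2)(\beta_n\rho^{n+2})^{\alpha-1}\lambda_j(X,\rho)$. Taylor's formula in normal coordinates expands the associated operators on smooth functions as $\sum z^bD_b$ and $\sum z^bH_b$. The $D_b$ are symmetric differential operators, the $H_b$ are functions, and

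$$
D_0=e^{2w}\Delta_w,\qquad H_0=e^{(1+\alpha)w}.
$$

The limit $H_0^{-1}D_0$ is the weighted Laplacian of

$$
\bar X=(M,\bar g,\bar w),\qquad\bar g=e^{(\alpha-1)w}g,\qquad\bar w=\Big(\frac{1+\alpha}2+\frac{(1-\alpha)n}4\Big)w .
$$

For $\alpha=1$, $\bar X=X$. **From now on, $L,\nu,\lambda_j,\phi_j,\Theta_j$ and $B_k$ refer to $\bar X$.**

**Lemma 3.1.** *We have $\hat\lambda_j(\rho)\to\lambda_j$ as $\rho\to0$. If $\lambda_j$ is simple, then $\hat\lambda_j(\rho)\sim\sum_mc_{j,m}z^m$, where the right-hand side is the formal perturbation series of $\lambda_j$.*

*Proof.* Smooth test functions give the upper bound. The lower bound follows from the min–max principle and the linear smoothing map $u\mapsto\tilde u$ of [6, 9], which satisfies

$$
\|u-\tilde u\|_2^2\le C\rho^2\mathcal D_\rho(u),\qquad\int|\nabla\tilde u|^2e^{2w}\le(1+C\rho)\mathcal D_\rho(u).
$$

The essential spectrum lies above a positive multiple of $\rho^{-2}$. For simple $\lambda_j$, the value $\hat\lambda_j(\rho)$ is therefore the only spectral point near $\lambda_j$. Truncations of the formal eigenfunction are quasimodes of arbitrarily high order, which proves the expansion. ∎

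We extend our weights by giving $\nabla^iu$ the weight $i-1$ for $i\ge1$. Then $e^{-2w}D_bu$ is a combination of monomials of weight $2b+1$, and $H_b/H_0$ is one of weight $2b$. Let $\Gamma(t)$ be the mean of $\cos(ty_1)$ over the unit ball, and set

$$
\mathsf d(z)=\sum\mathsf d_bz^b:=2(n+2)\frac{1-\Gamma(\sqrt z)}z,\qquad\mathsf e(z)=\sum\mathsf e_bz^b:=-z\,\mathsf d'(z),\qquad P:=S+2\Delta w .
$$

Note that $\mathsf d_0=1$.

**Lemma 3.2.** *For $b\ge1$, modulo monomials with at least two factors of positive weight,*

$$
e^{-2w}D_bu=\mathsf d_b\,\Delta_w^{b+1}u+\mathsf e_b\,\langle\nabla\Delta^{b-1}P,\nabla u\rangle . \tag{3.1}
$$

*Proof.* Commuting derivatives and using the Bianchi identities reduces every monomial with a single factor of positive weight to a combination of

$$
\Delta_w^{b+1}u,\qquad\langle\nabla\Delta^{b-1}S,\nabla u\rangle,\qquad\langle\nabla\Delta^bw,\nabla u\rangle .
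$$

The three coefficients are universal. Flat space with $w=0$ identifies the first as $\mathsf d_b$.

For the others, take $u=p\cdot x$ and $f=e^{i\xi\cdot x}$ with $|\xi|=1$, and work to first order in $\varepsilon$. Write $I=i\varepsilon f\,p\cdot\xi$ and $\mathcal A=\frac z{2(n+2)}\sum z^bD_b$.

For the flat metric and $w=\varepsilon f$, we find

$$
\mathcal Au=\rho\Gamma'(\rho)I,\qquad\Delta_wu=-2I,\qquad\langle\nabla P,\nabla u\rangle=2I.
$$

For $g=e^{2\varepsilon f}\delta$ and $w=0$, the volume density is $1+n\varepsilon f$, and

$$
d(x,x+y)=|y|\Big(1+\varepsilon\int_0^1f(x+sy)\,ds\Big).
$$

The mean of $\cos(ty_1)$ over the unit sphere is $\Gamma+t\Gamma'/n$. Adding the interior and boundary variations of the ball gives

$$
\mathcal Au=\big((n-1)\rho\Gamma'+n(1-\Gamma)\big)I,\qquad\Delta u=-(n-2)I,\qquad\langle\nabla P,\nabla u\rangle=2(n-1)I .
$$

In both cases,

$$
\mathcal Au-(1-\Gamma)\Delta_wu=\big(1-\Gamma+\tfrac12\rho\Gamma'\big)\langle\nabla P,\nabla u\rangle=\frac{z\,\mathsf e(z)}{2(n+2)}\langle\nabla P,\nabla u\rangle .
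$$

This identifies the remaining two coefficients. ∎

**Lemma 3.3.** *Write $-\mathsf e(z)^2/\mathsf d(z)=\sum q_mz^m$. There is $c>0$ such that $|q_m|\ge c^m$ for infinitely many odd $m$.*

*Proof.* The function $\mathsf d$ is entire of order $1/2$, so it has infinitely many zeros $z=t^2$, $\operatorname{Re}t\ge0$. They satisfy $\Gamma(t)=1$. Now $\Gamma(t)$ is a constant multiple of $t^{-n/2}J_{n/2}(t)$. Hankel's asymptotics show that, along these zeros, $e^{|\operatorname{Im}t|}\asymp|t|^{(n+1)/2}$ and $|\Gamma'(t)|\to1$.

All large zeros of $\mathsf d$ are thus simple and have positive real part. At such a zero $z_0$, the function $\mathsf e^2/\mathsf d=z^2\mathsf d'^2/\mathsf d$ has a pole, while it is regular at $-z_0$. Its odd part therefore has a finite radius of convergence. ∎

### 3.2. Coefficients of high order

For $m=2l+1$, define the vector field $W_m:=\nabla\Delta^{l-1}P$. It does not depend on the eigenvalue under consideration.

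**Proposition 3.4.** *Let $m=2l+1\ge2n+5$, let $X\in\mathcal K_\Lambda$ and assume $\|X\|_{m-1}\le A$. Suppose that $\lambda_j\le\Lambda$ is simple and at distance at least $1/\Lambda$ from the other eigenvalues. Then*

$$
\Big|c_{j,m}-q_m\int e^{2w}(W_m\phi_j)^2\Big|\le\frac{C_0^m}{(2m)!}\|X\|_m^2+C_1(1+\|X\|_m), \tag{3.2}
$$

*where $C_0=C_0(n,\Lambda)$ and $C_1=C_1(n,\Lambda,m,A)$.*

*Proof.* We drop $j$ and put $N=1+\|X\|_m$. Constants in $O(\cdot)$ may depend on $n,\Lambda,m,A$. Let $\sum z^au_a$ be the formal eigenfunction, with $u_0=\phi$ and $u_a\perp\phi$ in $L^2(\nu)$ for $a\geq 1$. Only $a\le l$ will be used. Give $\nabla^iu_a$ the weight $(2a+i-1)_+$, and powers of $e^w$ the weight zero.

*Step 1: two counting rules.* Suppose that each factor $T$ of weight $s\le m$ satisfies

$$
\|T\|_{H^{m-s}}=O(N),\qquad\|T\|_{H^{m-s-1}}=O(1). \tag{3.3}
$$

This holds by assumption for factors built from $R$ and $w$. Step 2 proves it inductively for the $u_a$. It has two consequences.

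* **(R1)** A monomial of weight $s\le m$ satisfies (3.3). If at least two of its factors have positive weight, it is $O(1)$ in $H^{m-s}$.
* **(R2)** The integral of a monomial of weight $s$ is $O(1)$ if $s\le2m-2$. It is $O(N)$ if $s=2m-1$, or if $s=2m$ and at least three factors have positive weight.

Rule (R1) is Sobolev multiplication: $H^{m-1-s_1}\cdot H^{m-1-s_2}\subset H^{m-s_1-s_2}$ when $s_1,s_2\ge1$ and $s_1+s_2\le m$.

For (R2), integrate by parts until every weight is at most $m-1$ in the first case, and at most $m$ in the other cases. Factors of weight below $m-1-n/2$ are uniformly bounded, and at most two factors exceed this threshold. At most one factor has weight $m$. The Cauchy–Schwarz inequality concludes.

*Step 2: the correctors.* The bound on $\|X\|_{m-1}$ makes the elliptic estimates

$$
\|u\|_{H^{s+2}}=O(\|Lu\|_{H^s}+\|u\|_2),\qquad-1\le s\le m-2,
$$

uniform. So $\|\phi\|_{H^m}=O(1)$. Also $\|\phi\|_{C^1}\le C(n,\Lambda)$ by elliptic regularity on $\mathcal K_\Lambda$.

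Commuting derivatives in the eigenvalue equation and using (R1) gives

$$
\Delta\nabla^{m-1}\phi=\nabla^{m-2}R*\nabla\phi+\nabla^mw*\nabla\phi+O_{L^2}(1),
$$

where $*$ denotes contractions. Their coefficients do not depend on $m$, since only commutation with the two innermost derivatives produces $\nabla^{m-2}R$. Bochner's formula now yields

$$
\|\nabla^{m+1}\phi\|_2\le C(n,\Lambda)\|X\|_m+O(1). \tag{3.4}
$$

This proves (3.3) for $u_0$.

For $1\le a\le l$, the perturbation equation is

$$
(D_0-\lambda H_0)u_a-c_aH_0\phi=-\sum_{b=1}^aD_bu_{a-b}+\sum_{(i,b)\ne(0,0),(a,0)}c_iH_bu_{a-i-b}. \tag{3.5}
$$

By induction and (R1), its right-hand side satisfies (3.3) with $s=2a+1$. Pairing with $\phi$ gives $c_a=O(1)$. The spectral gap and the elliptic estimates then give (3.3) for $u_a$.

Put $F=W_m\phi$. Divide (3.5) by $e^{2w}$ and apply $\Delta^{l-a}$. Lemma 3.2 and (R1) give

$$
\sum_{b=0}^{a-1}\mathsf d_b\,\Delta^{l+1-(a-b)}u_{a-b}+\mathsf e_aF=O_{L^2}(1).
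$$

Here we used that $\Delta_w^{a+1}\phi=\lambda\Delta_w^a(e^{(\alpha-1)w}\phi)$ has weight only $2a$. Writing $-\mathsf e/\mathsf d=\sum\sigma_az^a$, we obtain

$$
\Delta^{l+1-a}u_a=\sigma_aF+O_{L^2}(1). \tag{3.6}
$$

*Step 3: the main term.* The formal Rayleigh quotient of $\sum_{a\le l}z^au_a$ equals $\sum c_iz^i$ modulo $z^{2l+2}=z^{m+1}$. By (R2), the coefficients of order below $m$ in its numerator and denominator are $O(1)$. By (R2) and Lemma 3.2,

$$
\begin{aligned}
c_m={}&\int\phi D_m\phi-\lambda\int H_m\phi^2+2\sum_{a=1}^l\mathsf e_{m-a}\int e^{2w}u_a\langle\nabla\Delta^{m-a-1}P,\nabla\phi\rangle\\
&+\sum_{a,b=1}^l\mathsf d_{m-a-b}\int e^{2w}u_a\Delta^{m-a-b+1}u_b+O(N).
\end{aligned}
$$

In both sums, move $l+1-a$ Laplacians onto $u_a$. A derivative falling on $e^{2w}$ or $\nabla\phi$ creates a third factor of positive weight and costs $O(N)$. By (3.6), the two sums equal

$$
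[z^m](2\mathsf e\sigma+\mathsf d\sigma^2)\int e^{2w}F^2+O(N),\qquad\sigma:=\sum_{a=1}^l\sigma_az^a .
$$

This coefficient is $q_m$, because

$$
2\mathsf e\sigma+\mathsf d\sigma^2=-\mathsf e^2/\mathsf d+\mathsf d\,(\sigma+\mathsf e/\mathsf d)^2=-\mathsf e^2/\mathsf d+O(z^{m+1}).
$$

*Step 4: the remaining terms.* In geodesic polar coordinates,

$$
\mathcal D_\rho(\phi)=\frac{n+2}{\beta_n\rho^{n+2}}\int_{SM}\int_0^\rho\Big[(\phi(\gamma_t)-\phi(\gamma_0))^2e^{w(\gamma_t)+w(\gamma_0)}\det\frac{J(t)}t\Big]t^{n-1}dt\,dv .
$$

Here $\gamma$ is the geodesic with unit initial velocity $v$, and $J$ is its normal Jacobi matrix with $J(0)=0$, $J'(0)=\mathrm{Id}$. Up to a bounded factor, $\int\phi D_m\phi$ is the integral over $SM$ of the coefficient of $t^{2m+2}$ in the bracket.

By (R2), only monomials with at most two factors of positive weight matter. They arise from products of at most four Taylor series of $\phi$, $w$ and $R$ along $\gamma$, with a bounded number of integrations and multiplications by $t^{\pm1}$ from the Jacobi equation. The sum of the absolute values of their numerical coefficients is therefore at most the coefficient of $t^{2m+2}$ in $C_ne^{C_nt}$.

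Integrate each such monomial by parts along the geodesic flow, which preserves $dv$. Up to $O(N)$, this gives at most three integrals, each with two factors of weight $m$. By (3.4), each is bounded by $C(n,\Lambda)\|X\|_m^2+O(N)$. Hence

$$
\Big|\int\phi D_m\phi\Big|\le\frac{C(n,\Lambda)^m}{(2m)!}\|X\|_m^2+O(N).
$$

For $\alpha=1$, the same argument applies to $\int H_m\phi^2$, with $\phi(\gamma_0)^2$ in place of the squared increment and $t^{2m}$ in place of $t^{2m+2}$. For $\alpha=0$ this term vanishes. ∎

**Remark 3.5** (Comparison of $X$ and $\bar X$). If $X\in\mathcal K_\Lambda$, then $\bar X\in\mathcal K_{\Lambda'}$ for some $\Lambda'=\Lambda'(n,\Lambda)$, by the conformal transformation formulas and Cheeger's injectivity radius estimate. The same formulas and (R1) show that $\|X\|_{m-1}$ is bounded if and only if $\|\bar X\|_{m-1}$ is. In that case each of $\|X\|_m,\|\bar X\|_m$ is at most $C(n,\Lambda)^m$ times the other, plus $O(1)$.

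## 4. Uniform isospectrality

We now work in the setting of Theorem 1.1. The normalising constant of the density affects none of the estimates below and is suppressed.

### 4.1. Simple spectrum

The following is a variant of Uhlenbeck's theorem [20].

**Lemma 4.1.** *For $\varphi$ in a residual subset of $\mathcal W$, all $\lambda_j$ are simple.*

*Proof.* Simplicity of $\lambda_j$, $j\geq 1$, is an open condition, so it suffices to prove density. In a given open set, choose $\varphi$ minimising the multiplicity of $\lambda=\lambda_j$. The multiplicity is then locally constant, and the eigenspace depends smoothly on perturbations $w+s\chi$, $\chi\in C_c^\infty(U)$.

Suppose that the multiplicity exceeds one. Let $f=\phi+i\tilde\phi$, with $\phi,\tilde\phi$ orthonormal in the eigenspace. The first-order perturbation matrix is scalar for every $\chi$, which gives

$$
2\langle df,df\rangle=(1+\alpha)\lambda e^{(\alpha-1)w}f^2\quad\text{on }U, \tag{4.1}
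$$

with the metric extended bilinearly. This identity persists for all nearby densities.

Differentiating the eigenvalue equation shows that $\chi\mapsto d\dot f$ is a pseudodifferential operator of order zero. Its principal symbol at a unit covector $\xi$ is $-2\xi\langle\xi,df\rangle$. The derivative of (4.1) is thus a vanishing operator of order zero in $\chi$. Its symbol is $-8\langle\xi,df\rangle^2$ plus a term independent of $\xi$. As $n\ge2$, this forces $df=0$ on $U$. Then $f=0$ on $U$, contrary to unique continuation. ∎

Let $X_\varphi$ have simple spectrum. A *mate* of $X_\varphi$ is a normalised weighted $n$-manifold $Y$ with the same $\lambda_j$ and the same $c_{j,m}$ for all $j,m$.

### 4.2. Every direction is a mixture

Both remaining arguments use the same perturbation. Fix $\varphi_0\in\mathcal W$ and a line $v$ at $x_0\in U$. Use normal coordinates of $\bar X_{\varphi_0}$ at $x_0$, and represent $v$ by a unit vector. Let $\chi\in C_c^\infty(U)$ be supported in the chart and equal to one near $x_0$. The *bump of order $m$* with real Schwartz profile $\psi$ is

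$$
\varphi_\omega=\varphi_0+\varepsilon\,\chi(x)\psi(\omega x)+r_\omega,\qquad\varepsilon=\tau\omega^{n/2-m},\quad\tau=\omega^{1/2},\quad\omega\to\infty, \tag{4.2}
$$

where $r_\omega$ is any sequence tending to zero in $\mathcal W$. Write $X_\omega=X_{\varphi_\omega}$. Then $\varphi_\omega\to\varphi_0$ in $C^{m-n}$ and $\|X_\omega\|_{m-1}=O(1)$.

If a set is dense in a neighbourhood of $\varphi_0$, then for all large $m$ we can choose $r_\omega$ so that $\varphi_\omega$ eventually belongs to that set.

**Proposition 4.2.** *Fix a line $v$ over $U$. For $\varphi$ in a residual set, every mate $Y$ of $X_\varphi$ admits a finite positive measure $\pi$ on $PM'$ such that*

$$
\Theta_j(v)=\int\Theta'_j\,d\pi\qquad\text{for all }j. \tag{4.3}
$$

*Proof.* Fix $J,\Lambda$ and $\eta>0$. Let $\mathcal B$ be the set of $\varphi$ with simple spectrum that have a mate in $\mathcal K_\Lambda$ for which no positive measure satisfies (4.3) within $\eta$ for all $j\le J$. We show that $\mathcal B$ is nowhere dense.

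Otherwise it is dense near some $\varphi_0$ with simple spectrum. Take a large odd $m$ from Lemma 3.3. Choose $\psi$ with $\|\psi\|_2=1$ and with $\hat\psi$ supported within $1/m$ of $\pm v$. Choose bumps $\varphi_\omega\in\mathcal B$ of order $m$, with corresponding mates $Y_\omega$. Below, $C$ is independent of $m$ and $\omega$.

Lemma 2.1 and Remark 3.5 give

$$
\|Y_\omega\|_{m-1}=O(1),\qquad\limsup_\omega\tau^{-1}\big(\|X_\omega\|_m+\|Y_\omega\|_m\big)\le C^m .
$$

The first $J$ harmonics of $X_\omega$ converge in $C^1$, up to sign, and their spectral gaps stay bounded below. Moreover, $\tau^{-1}\omega^{-n/2}W_m(\cdot/\omega)$ converges in $L^2$ to a multiple of $\nabla\Delta^l\psi$, with a factor at least $C^{-m}$. By Plancherel's identity,

$$
\limsup_\omega\Big|\frac1{\zeta\tau^2}\int e^{2w}(W_m\phi_j)^2-\Theta_j(v)\Big|\le\frac Cm,\qquad j\le J,
$$

for some $\zeta\ge C^{-m}$ independent of $j$.

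On $Y_\omega$, the quantity $(\zeta\tau^2)^{-1}\int e^{2w'}(W_m'\phi'_j)^2$ equals $\int\Theta_j'\,d\pi_\omega$. Here $\pi_\omega$ is a positive measure, independent of $j$, carried by the lines spanned by $W'_m$. Apply (3.2) to both spaces and use $c_{j,m}=c'_{j,m}$. This gives

$$
\limsup_\omega\Big|\Theta_j(v)-\int\Theta_j'\,d\pi_\omega\Big|\le\frac Cm+\frac{C^m}{|q_m|\,(2m)!},\qquad j\le J .
$$

By Lemma 3.3, the right-hand side is below $\eta$ for large $m$. This contradicts $\varphi_\omega\in\mathcal B$.

Remove the sets $\mathcal B$ for all integers $J,\Lambda,1/\eta$. For a remaining $\varphi$ and a fixed mate, (4.3) is solvable to any accuracy for any finite number of indices. Since $\sum_{j\le J_0}\Theta_j'>0$ on $PM'$ for some $J_0$, the approximate solutions have bounded mass. A weak limit solves (4.3). ∎

Multiply (4.3) by $e^{-t\lambda_j}$, sum over $j$ and compare the expansions (2.4). We find that

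$$
\pi(PM')=1,\qquad B_k(v)=\int B_k'\,d\pi\quad\text{for all }k. \tag{4.4}
$$

### 4.3. The mixture is a point mass

**Proposition 4.3.** *Fix a line $v$ over $U$. For $\varphi$ in a residual set and every mate $Y$ of $X_\varphi$, each positive measure satisfying (4.4) is a Dirac mass.*

*Proof.* All geometric quantities in this proof refer to the barred spaces. Fix $\Lambda$ and $\eta>0$. Let $\mathcal B$ be the set of $\varphi$ that admit a mate in $\mathcal K_\Lambda$ and a positive solution $\pi$ of (4.4) giving mass less than $1-\eta$ to every set of diameter at most $\eta$. It suffices to show that $\mathcal B$ is nowhere dense. Suppose that it is dense near $\varphi_0$, and fix a large $k=2r+2$.

*Step 1: the flat model.* Let $\mathcal H$ be the space of pairs $T=(R,Z)\in L^2(\mathbb R^n)$ with Fourier support in the closed unit ball, where $R$ takes values in the algebraic curvature tensors. Give it the Hilbert norm $\|T\|^2=\int Q_k(T)$.

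Let $\delta^1_x$ be the Dirac mass at $x$, truncated to frequencies $|\xi|\le1$. For a unit vector $u$, put

$$
G_{x,u}=\Delta^r\dot{\mathcal F}(\delta_x^1\,u\otimes u),\qquad e_{x,u}=G_{x,u}/\|G\| ,
$$

where $\|G\|$ is the common norm of the $G_{x,u}$. By (2.5), if $\Delta^r\mathcal F=T\in\mathcal H$, the linear part of $B_k$ at $(x,u)$ equals $2\gamma_k\langle T,G_{x,u}\rangle$.

By (2.3), the $Z$-component of $G_{x,u}$ has Fourier transform $e^{-ix\cdot\xi}|\xi|^{k-2}(\xi\cdot u)^2$ on the unit ball. The transform of its $R$-component is bounded by $C_n|\xi|^k$. Also

$$
|k^{-2}Q_k-Z^2|\le C_n(|R|^2+Z^2)/k .
$$

The fourth moments of the uniform measure on the sphere therefore give

$$
\langle e_{x,u},e_{\tilde x,\tilde u}\rangle\le\frac{1+2(u\cdot\tilde u)^2}3+\frac{C_n}k . \tag{4.5}
$$

For a bump of order $k$, the field $\tau^{-1}\omega^{-n/2}(\Delta^r\mathcal F)(\cdot/\omega)$ converges in $L^2$ to a field $T^0$. From the formulas for $\bar g$ and $\bar w$, its $Z$-component is $(3+\alpha)\Delta^{r+1}\psi$. The Fourier transform of its $R$-component is bounded by $C_n|\xi|^k|\hat\psi|$.

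Choose $\hat\psi$ real, even, smooth and supported in the unit ball. Take it close, in $L^2(|\xi|^{2k}d\xi)$ on that ball, to a positive multiple of $(\xi\cdot v)^2/|\xi|^2$. We can then arrange that

$$
\|T^0\|=1,\qquad\langle T^0,e_{0,v}\rangle\ge1-C_n/k . \tag{4.6}
$$

Thus a perturbation of the density alone nearly maximises the linear part of $B_k(v)/\gamma_k$ among all fields in $\mathcal H$ of the same energy.

*Step 2: blow-up of the mates.* Choose such bumps in $\mathcal B$, with mates $Y_\omega$ and measures $\pi_\omega$. Put $T_\omega=\tau^{-1}\Delta^r\mathcal F'$. Replacing $\nabla^{2r}$ by $\Delta^r$ changes $\mathcal E_k$ by a cubic term. Lemma 2.1 and the support of $\hat\psi$ therefore give

$$
\int Q_k(T_\omega)\to1,\qquad\limsup_\omega\frac{\|\bar Y_\omega\|_{k+s}}{\tau\omega^s}\le C_k(k+s)\quad(s\ge0), \tag{4.7}
$$

with $C_k$ independent of $s$.

The Sobolev inequality on balls of radius $1/\omega$ bounds each factor of weight $a\ge k$ uniformly by $O(\varepsilon\omega^a)$. Interpolating with the bounds that define $\mathcal K_\Lambda$, we find that every factor of weight $a\ge1$ is

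$$
O\big(\varepsilon^{\min(a/k,1)}\omega^a\big).
$$

This has two consequences. First, $B_k^{\rm nl}=o(\varepsilon\omega^{2k})$ uniformly, since the exponents of $\varepsilon$ in each of its monomials sum to more than one. Second, about any sequence of base points, the metrics $\omega^2\bar g'$ converge smoothly in normal coordinates to the Euclidean metric.

In these coordinates, (4.7) shows that a subsequence of $\omega^{-n/2}T_\omega$ converges locally smoothly to a field $T$ with $\int Q_k(T)\le1$ and $\|\nabla^sT\|_2=O(k+s)$. This subexponential growth in $s$ forces the Fourier support of $T$ into the unit ball. Hence $T\in\mathcal H$.

Set $b'=B_k'/(2\gamma_k\|G\|\varepsilon\omega^{2k})$, and define $b$ in the same way on $X_\omega$. Along each blow-up, $b'$ converges locally uniformly to $(x,u)\mapsto\langle T,e_{x,u}\rangle$. Consequently,

$$
\limsup_\omega\ \sup_{PM'}b'\le1,\qquad\lim_\omega b(v)=\langle T^0,e_{0,v}\rangle\ge1-C_n/k .
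$$

*Step 3: concentration.* Let $A_\omega=\{b'\ge1-k^{-1/2}\}$. By (4.4) and Markov's inequality,

$$
\liminf_\omega\pi_\omega(A_\omega)\ge1-C_nk^{-1/2}.
$$

Take two lines in $A_\omega$, with base points $y_\omega,\tilde y_\omega$. Suppose that $\omega\,d(y_\omega,\tilde y_\omega)\to\infty$ along a subsequence. Since $Q_k\ge0$, the two blow-ups then satisfy $\|T\|^2+\|\tilde T\|^2\le1$. Each has norm at least $1-k^{-1/2}$, which is impossible for large $k$.

The two lines thus converge, along subsequences, to $(x,u)$ and $(\tilde x,\tilde u)$ in a common blow-up. There,

$$
2(1-k^{-1/2})\le\langle T,e_{x,u}+e_{\tilde x,\tilde u}\rangle\le\|e_{x,u}+e_{\tilde x,\tilde u}\| .
$$

By (4.5), the angle between the lines is at most $C_nk^{-1/4}$. Hence $\limsup_\omega\operatorname{diam}A_\omega\le C_nk^{-1/4}$. For large $k$, this contradicts the choice of $\pi_\omega$. ∎

### 4.4. Proof of the main result and its limits

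*Proof of Theorem 1.1.* Let $\mathcal R$ be the intersection of the residual sets from Lemma 4.1 and Propositions 4.2 and 4.3, where $v$ ranges over a countable dense set of lines over $U$. Let $\varphi\in\mathcal R$, and suppose that the asymptotic conclusion fails for $Y$.

By Lemma 3.1, the dimensions agree. Indeed, for $\alpha=0$ the eigenvalues have order $\rho^{n+2}$, and for $\alpha=1$ their limits obey Weyl's law. The same lemma then shows that $Y$ is a mate.

For each line $v$ in the dense set, the two propositions give $v'$ with $\Theta_j(v)=\Theta_j'(v')$ for all $j$. By compactness of $PM'$, this extends to every line over $U$. Proposition 2.3 identifies $\bar g$ with $\bar g'$, and $\bar w$ with $\bar w'$ up to a constant.

That constant vanishes because $\mu$ and $\mu'$ have mass one: $\mu=e^{\bar w}\mathrm{vol}_{\bar g}$ if $\alpha=1$, and $\mu=e^{2\bar w}\mathrm{vol}_{\bar g}$ if $\alpha=0$. Since $(\bar g,\bar w)$ determines $(g,w)$, the space $Y$ is isomorphic to $X_\varphi$. ∎

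**Remark 4.4** (Genericity). Some condition on the density is necessary. On a flat torus with uniform density, the spectrum at small $\rho$ depends only on the dimension, the volume and the numbers $\Gamma(\rho\sqrt{\lambda})$, where $\lambda$ runs through the Laplace–Beltrami spectrum. Milnor's tori [15] thus violate the asymptotic conclusion of the theorem. We do not know whether using all scales determines every manifold with its uniform density.

The geodesic nature of the distance also matters.

**Proposition 4.5.** *For every normalised weighted manifold of dimension at least two, $(M,\sqrt d,\mu)$ is uniformly isospectral to a non-isomorphic mm-space.*

*Proof.* Let $3r_0$ be smaller than the injectivity radius. Let $\Phi_s$ be the flow of a non-zero smooth $\mu$-preserving vector field supported in a ball of radius $r_0/4$. Choose a non-zero $\vartheta\in C_c^\infty((r_0,2r_0))$ and put $\Psi_r=\Phi_{\varepsilon\vartheta(r)}$.

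For small $\varepsilon$, the map $r\mapsto d(\Psi_rx,\Psi_ry)$ is a contraction. Let $d'(x,y)$ be its fixed point. Then

$$
d'(x,y)<r\iff d(\Psi_rx,\Psi_ry)<r .
$$

So the forms in (1.1) for $\sqrt d$ and $\sqrt{d'}$ are conjugate at every scale.

We have $d'=(1+O(\varepsilon))d$ and $|d'(x,z)-d'(x,y)|\le2d'(y,z)$. If $d'(y,z)\le d'(x,y)$, this gives

$$
d'(x,z)\le\big(\sqrt{d'(x,y)}+\sqrt{d'(y,z)}\big)^2 .
$$

By symmetry, $\sqrt{d'}$ is a metric.

Finally, $d'=d$ whenever either is below $r_0$. An isomorphism would therefore be an isometry of $g$, forcing $d'=d$ everywhere. To see that this fails, take $x$ where the vector field does not vanish. Take $y$ at distance $r$ from $x$ in the direction of the field, with $\vartheta(r)\ne0$. Then $\Psi_ry=y$, while $d(\Psi_rx,y)\ne r$ for small $\varepsilon$. ∎

## 5. Statistical inference on mean spectra

Take $\alpha=0$. Draw $K$ independent points from $\mu$, and join two of them with weight $K^{-2}$ when their distance is below $\rho$. Let $\Lambda_0^{K,\rho}\le\Lambda_1^{K,\rho}\le\cdots$ be the eigenvalues of the resulting graph Laplacian. The two-sample test of [16] compares the means of such spectra.

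**Corollary 5.1.** *Let $X=X_\varphi$ with $\varphi\in\mathcal R$, and let $Y$ be a normalised weighted manifold not isomorphic to $X$. There are $j$ and $\rho_0>0$ such that, for each $\rho<\rho_0$ and all sufficiently large $K$,*

$$
\mathbb E\,\Lambda_j^{K,\rho}(X)\ne\mathbb E\,\Lambda_j^{K,\rho}(Y).
$$

*Proof.* By Theorem 1.1, it suffices to show that $K\,\mathbb E\Lambda_j^{K,\rho}(X)\to\lambda_j(X,\rho)$ for fixed $j$ and small $\rho$, and likewise for $Y$.

Almost surely, there are maps $T_K$ pushing $\mu$ to the empirical measure with $\delta_K:=\sup_xd(x,T_Kx)\to0$; see [9]. The kernel $\mathbf 1\{d(T_Kx,T_Ky)<\rho\}$ lies between the kernels of radii $\rho\pm2\delta_K$. Its $j$-th min–max value therefore lies between $\lambda_j(X,\rho-2\delta_K)$ and $\lambda_j(X,\rho+2\delta_K)$.

On functions constant on the fibres of $T_K$, its operator has eigenvalues $K\Lambda_i^{K,\rho}$. On their orthogonal complement, it multiplies by degrees, which are at least $c\rho^n$ for large $K$. Since $\lambda_j(X,\rho)=O(\rho^{n+2})$, the $j$-th min–max value is $K\Lambda_j^{K,\rho}$ when $\rho$ is small.

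The function $\lambda_j(X,\cdot)$ is continuous below the injectivity radius, and $0\le K\Lambda_j^{K,\rho}\le2$. Dominated convergence concludes. ∎

For such $K$, the null hypothesis of [16] is false, and its test statistic almost surely stays away from zero as the number of replications grows. The result is qualitative: $j$, $\rho_0$ and $K$ depend on the alternative, and we obtain no uniform separation rate.
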